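# Exact Measure Relaxation of Sweeping Control Problems with Reaction-Dependent Costs via Blow-Up of Regular Corners

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study optimal control of sweeping processes when the cost depends on the reaction of the constraints. For such costs, both occupation measures with smooth test functions and time-stepping can miss the optimal value, already on a quadrant. We introduce a linear program over measures that also record the directions from which a corner is approached. We prove that it has no relaxation gap, for every continuous cost and compact control set, when solutions exist and are bounded, the endpoint is free, and the corners are regular. The last condition covers linearly independent active constraints and all fixed polyhedra; it cannot be replaced by convexity and Slater's condition. Under the same assumptions, we characterize all joint Young measures of control and reaction. The proofs rest on a theorem for general piecewise continuous systems with compact mode sets and possibly intersecting switching surfaces: the value of the linear program is the limit of discrete-time problems whose steps respect the modes and whose total error tends to zero. For polynomial data, a moment-sum-of-squares hierarchy converges to this value.**

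***Index Terms*—Nonsmooth systems; Sweeping process; Occupation measure; Young measure; Relaxation gap; Moment sum-of-squares hierarchy.**

## I. Introduction

In a sweeping process, a reaction from the normal cone keeps the state in a constraint set. Depending on the application, this reaction is a contact force, a diode current or a rate of plastic flow [1]. It is often the quantity that one wants to minimize, and it enters every cost that involves the velocity.

Chhatoi, Tanwani and Henrion [2] showed how to solve sweeping control problems globally. Following [3], [4], they formulate a linear program (LP) over occupation measures, prove that it has no relaxation gap, and identify it with the limit of time-stepping. Their measures carry the reaction as a variable, but their cost depends only on the state and the control. This restriction matters. The limit of the states is determined by the averaged drift, whereas the limiting distribution of the reaction depends on which faces a rapidly oscillating trajectory visits. Near a corner, the geometry restricts these visits in a way that smooth test functions cannot detect. We determine which distributions are attainable, and we obtain an exact LP.

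Among earlier results on sweeping processes, the relaxation theorems of [5], [6] convexify with respect to the control. Velocity-dependent costs are studied in [7] through necessary conditions. Measure relaxations of piecewise affine systems appear in [8]. The exact LP for hybrid systems in [9] assumes disjoint guards, no grazing and no Zeno executions, which excludes the behavior at corners. Hamilton–Jacobi theory on stratified domains [10], [11] works with upper semicontinuous convex-valued dynamics and costs, so that all mixtures of neighboring modes are admissible. For a single interface, [12] separates attractive from repulsive mixtures. On the numerical side, difficulties of fixed-step discretization are analyzed in [13] and motivate switch detection [14].

Several of our tools come from other subjects. The blow-up is a variant of the real models of subspace arrangements in [15]. Chains with small *total* error, and their relation to Lipschitz Lyapunov functions, come from dynamical systems [16], [17]. Regularization along a stratum is standard in [11]. Our stability estimate adapts the Lipschitz theory of polyhedral Skorokhod maps [18]–[20], and we use the decomposition of vector measures into curves [21], [22]. The main new step is Theorem 1, an induction on the depth of a corner which shows that the test functions on the blow-up are sufficient.

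### A. Problem Setting

Write $z=(t,x)$, let $g:\mathbb R^{1+n}\to\mathbb R^m$ be of class $\mathcal C^2$, and set $S(t)=\{x: g(t,x)\ge0\}$. Given a compact set $U$ and $T>0$, we consider

$$\dot x=f(t,x,u,\zeta)-\zeta,\qquad \zeta\in\mathcal N_{S(t)}(x),\qquad x(t)\in S(t),\qquad x(0)=x_0, \tag{1}$$

where $u(t)\in U$ and

$$\mathcal N_{S(t)}(x)=\Big\{-\sum_i\lambda_i\nabla_xg_i(t,x):\ \lambda_i\ge0,\ \lambda_ig_i(t,x)=0\Big\}.$$

For a continuous function $\mathcal L$, the optimal control problem is

$$J^*=\inf_{u(\cdot)}\int_0^T\mathcal L(t,x,u,\zeta)\,dt\quad\text{s.t. (1)}. \tag{2}$$

**Assumption 1.** The map $f$ is continuous, and locally Lipschitz in $(t,x,\zeta)$ uniformly in $u$. The products $\nabla_xg_i\cdot f$ do not depend on $\zeta$. Every measurable control admits a solution on $[0,T]$, and all solutions satisfy $|x|\le R$ and $|\zeta|\le R$ a.e., for a fixed $R$.

Let $Z=\{(t,x):t\in[0,T],\ |x|\le R,\ g(t,x)\ge0\}$ and $I(z)=\{i:g_i(z)=0\}$.

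**Assumption 2 (regular corners).** If $z\in Z$ and $\sum_{i\in I(z)}c_i\nabla_xg_i(z)=0$, then $\sum_{i\in I(z)}c_ig_i$ vanishes identically.

Assumption 2 holds if the active gradients are linearly independent. It also holds for every fixed polyhedron, and for its image under a time-dependent $\mathcal C^2$ diffeomorphism. It makes $S(t)$ locally the preimage of a polyhedral cone by a submersion, so that $\mathcal N_{S(t)}$ is the usual normal cone.

The existence and boundedness in Assumption 1 are classical when $f$ is independent of $\zeta$ and $S(\cdot)$ is compact, convex and Lipschitz [1], [5]. The dependence of $f$ on $\zeta$ allows for unconstrained internal variables, such as wear, that are driven by the reaction.

### B. Contribution

We introduce the linear program (9), with value $J_o^*$, and prove the following.

- Under Assumptions 1 and 2, $J_o^*=J^*$ for every continuous cost. No convexity, controllability or bound on the number of contacts is required (Theorem 3).
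- Under the same assumptions, the joint Young measures of $(u,\zeta)$ are characterized by explicit linear conditions at each time (Theorem 4).
- For the general systems of Section II-A, without these assumptions, $J_o^*$ is the limit of the values of discrete-time problems with vanishing total error (Theorem 2).
- For polynomial data, a hierarchy of semidefinite programs converges to $J_o^*$ from below (Theorem 5).

Two examples show that smooth test functions and fixed-step discretization do not suffice, and that Assumption 2 cannot be dropped.

### C. Outline

Section II constructs the blow-up and the LP. Section III introduces the discrete-time problem and proves a stability estimate. Section IV contains the main theorems. Semidefinite relaxations are treated in Section V and the examples in Section VI.

### D. Notation

For $J\subset\{1,\dots,m\}$, $y_J$ is the subvector of $y$ indexed by $J$. The norm $|\cdot|$ is Euclidean and $B(p,\delta)$ is an open ball. The cone of finite nonnegative Borel measures on $X$ is $\mathcal M_+(X)$. A sequence of functions $\phi_k$ on $[0,T]$ *generates* the Young measure $(\nu_t)$ if $dt\otimes\delta_{\phi_k(t)}$ converges weak-$\star$ to $dt\otimes\nu_t$. The constant $C$ may change from line to line.

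## II. Relaxed Continuous-Time Optimal Control

### A. Systems with modes

We work with a class of systems larger than (1). For each *mode* $\sigma\in\{-1,0,1\}^m$, let $A_\sigma$ be a compact, possibly empty, set of points $a=(z,b)$. Here $z\in[0,T]\times\mathbb R^n$, and $b$ collects controls and multipliers. Let $F$ and $\mathcal L$ be continuous on $A=\bigcup_\sigma A_\sigma$, and put $\dot g(a)=Dg(z)(1,F(a))$. We require

$$\dot g_i(a)=0\quad\text{whenever }a\in A_\sigma\text{ and }\sigma_i=0. \tag{3}$$

This discards no trajectory, since the derivative of a Lipschitz function vanishes a.e. on its zero set. Given a nonempty compact target $Z_T\subset\{T\}\times\mathbb R^n$, consider

$$\begin{aligned}J^*=\inf\ &\int_0^T\mathcal L(a(t))\,dt\\ \text{s.t. }&a(t)=(t,x(t),b(t))\in A_{\operatorname{sign}g(t,x(t))},\quad \dot x=F(a)\ \text{ a.e.},\\ &x(0)=x_0,\quad (T,x(T))\in Z_T.\end{aligned} \tag{4}$$

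The sets $A_\sigma$ need not be related to one another, and the surfaces $g_i=0$ may meet in any way.

Problem (2) has this form. By Assumption 2, the linear relations among $(\nabla_xg_i(z))_{i\in I(\bar z)}$ are the same for all $z$ near $\bar z\in Z$. By Carathéodory's theorem, each normal vector is generated by independent active gradients. Compactness of $Z$ then gives an $R'$ such that every reaction with $|\zeta|\le R$ has a multiplier with $|\lambda|\le R'$. The multiplier of least norm is a measurable choice.

Take $b=(u,\lambda)$, $F=f-\zeta$ and $Z_T=Z\cap\{t=T\}$. For $\sigma\in\{0,1\}^m$ let

$$A_\sigma=\{(z,u,\lambda)\in Z\times U\times\mathbb R^m_+:\ |\lambda|\le R',\ \lambda_i=0\text{ if }\sigma_i=1,\ g_i=\dot g_i=0\text{ if }\sigma_i=0\}, \tag{5}$$

and let $A_\sigma=\emptyset$ for the other modes.

### B. Blow-up and test functions

Let $E$ be any Euclidean affine space with affine functions $y_1,\dots,y_m$. For $p\in E$ put $I(p)=\{i:y_i(p)=0\}$. The *cells* $C_\sigma=\{p:\operatorname{sign}y(p)=\sigma\}$ are convex and relatively open. For a vector $w$, we write $w_i$ for the derivative of $y_i$ along $w$. We call $w$ *tangent to $\sigma$* if $w_i=0$ whenever $\sigma_i=0$.

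For each nonempty $J\subset\{1,\dots,m\}$, define

$$\theta^J(p)=y_J/|y_J|\ \text{ if }y_J\ne0,\qquad \theta^J(p)=0\ \text{ otherwise}.$$

The *blow-up* $\hat E$ is the closure of the graph of $p\mapsto\theta(p)=(\theta^J(p))_J$. The mode of $(p,\theta)\in\hat E$ is $\sigma(\theta)=(\theta^{\{i\}})_i$. Each point of $\hat E$ is a limit of graph points with the same mode. Thus $\theta$ remembers the cell from which $p$ was approached, and the relative sizes of the vanishing $y_i$.

**Lemma 1.** *A pair $(p,\theta)$ belongs to $\hat E$ if and only if, for all nonempty $J'\subset J$,*

$$|\theta^J|\in\{0,1\},\quad|\theta^{J'}|\le|\theta^J|,\quad\theta^J\in\operatorname{span}y_J(E),\quad y_J(p)\in\mathbb R_+\theta^J,\quad(\theta^J)_{J'}\in\mathbb R_+\theta^{J'}.$$

*In particular, $\hat E$ is a basic closed semialgebraic set.*

The proof is in Appendix A.

The space $\mathcal T$ of *test functions* consists of

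$$v(p)=\varphi_0(p)+\sum_{i=1}^m y_i\,\varphi_i\big(p,(\theta^J(p))_{J\ni i}\big), \tag{6}$$

with coefficients $\varphi_i$ of class $\mathcal C^1$. For example, $|y_J|=\sum_{i\in J}y_i\theta^J_i$ is a test function. Each $v\in\mathcal T$ is continuous, because the $i$th term of the sum is continuous where $y_i\ne0$ and is locally $O(|y_i|)$. Its derivative along a vector $w$ tangent to the cell of $p$ is the value at $\theta=\theta(p)$ of

$$Dv(p,\theta;w)=\nabla\varphi_0\cdot w+\sum_i\Big[w_i\varphi_i+y_i\nabla_p\varphi_i\cdot w+\sum_{J\ni i}\theta^J_i\,\nabla_{\theta^J}\varphi_i\cdot\big(w_J-(\theta^J\!\cdot w_J)\theta^J\big)\Big]. \tag{7}$$

No denominator appears, since $y_i/|y_J|=\theta_i^J$ for $i\in J$. Hence $Dv$ is continuous on the closed set

$$\mathfrak T=\{(p,\theta,w):(p,\theta)\in\hat E,\ w\text{ tangent to }\sigma(\theta)\}.$$

Every segment splits into finitely many pieces, each lying in one cell, so $v$ is locally Lipschitz.

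For $I\subset\{1,\dots,m\}$, let $\mathcal H_I\subset\mathcal T$ consist of the functions

$$h=\sum_{i\in I}y_i\,\psi_i\big((\theta^J)_{i\in J\subset I}\big),\qquad\psi_i\in\mathcal C^1.$$

These are positively homogeneous functions of $y_I$. The derivative $Dh$ depends only on $(\theta^J)_{J\subset I}$ and $w_I$.

### C. Relaxation with occupation measures

For problem (4), let $Y$ be the affine hull of $g(\mathbb R^{1+n})$. Take $E=\mathbb R^{1+n}\times Y$, with points $p=(z,y)$, and set

$$\iota(z)=(z,g(z)),\qquad p_0=\iota(0,x_0),\qquad w(a)=(1,F(a),\dot g(a)).$$

The measures live on the compact set

$$\mathfrak A=\{(a,\theta):\ (\iota(z),\theta)\in\hat E,\ a=(z,b)\in A_{\sigma(\theta)}\}. \tag{8}$$

By (3), $(\iota(z),\theta,w(a))\in\mathfrak T$ on $\mathfrak A$. The relaxed problem is

$$\begin{aligned}J_o^*=\inf\ &\int\mathcal L\,d\mu\\ \text{s.t. }&\int Dv(\iota(z),\theta;w(a))\,d\mu=\int v\circ\iota\,d\mu_T-v(p_0)\quad\forall v\in\mathcal T,\\ &\mu\in\mathcal M_+(\mathfrak A),\quad\mu_T\in\mathcal M_+(Z_T).\end{aligned} \tag{9}$$

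The choices $v=1$ and $v=t$ show that $\mu_T$ and $\mu$ have masses $1$ and $T$. The infimum is therefore attained when (9) is feasible.

We next isolate what (9) adds to the usual Liouville equation, again for an arbitrary $E$. Let $\mathcal K\subset\mathfrak T\times\mathbb R$ be compact, with points $(p,\theta,w,c)$, where $c$ represents a cost. Let $\mu\in\mathcal M_+(\mathcal K)$, and let $\beta$ be a finite signed measure on $E$ with compact support. Disintegrate $\mu=\bar\mu(dp)\,\nu_p(d\theta,dw,dc)$ and consider the equation

$$\int Dv\,d\mu=\int v\,d\beta. \tag{10}$$

**Definition 1.** A probability measure $\nu$ on the fiber over $p$ is *balanced* if

$$\int Dh\,d\nu=0\qquad\forall h\in\mathcal H_{I(p)}.$$

The pair $(\mu,\beta)$ is *balanced* if (10) holds for all $v\in\mathcal C^1(E)$ and $\nu_p$ is balanced for $\bar\mu$-a.e. $p$.

**Lemma 2.** *If (10) holds for every $v\in\mathcal T$, then $(\mu,\beta)$ is balanced.*

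*Proof.* Fix $I$ and $h\in\mathcal H_I$. Let $\phi\in\mathcal C^1(E)$ have compact support in $\{y_j\ne0\ \forall j\notin I\}$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. The function $v_\varepsilon=\phi\,\chi(|y_I|^2/\varepsilon^2)\,h$ belongs to $\mathcal T$.

Since $|h|\le C|y_I|$, we have $v_\varepsilon\to0$ uniformly as $\varepsilon\to0$. For the same reason, $Dv_\varepsilon$ is bounded on $\mathcal K$ and converges pointwise to $\phi\,\mathbf 1_{\{y_I=0\}}Dh$. Hence $\int_{\{y_I=0\}}\phi\,Dh\,d\mu=0$. As $\phi$ is arbitrary, $\int Dh\,d\nu_p=0$ for $\bar\mu$-a.e. $p$ with $I(p)=I$. It remains to let the coefficients of $h$ range over a countable $\mathcal C^1$-dense family. □

## III. Discrete-Time Optimal Control

### A. Trajectories with small total error

A *$\delta$-arc* consists of a curve $p:[0,T']\to E$, made of finitely many Lipschitz pieces separated by jumps, and a measurable $a(s)=(z(s),b(s))$, such that for a.e. $s$

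$$a(s)\in A_{\operatorname{sign}y(p(s))},\qquad\dot p(s)=w(a(s)),\qquad|p(s)-\iota(z(s))|\le\delta. \tag{11}$$

Pieces of length zero are allowed. The *cost* of the arc is $\int_0^{T'}\mathcal L(a)\,ds$. Its *defect* from a point $q\in E$ is

$$\operatorname{def}_q=|p(0)-q|+\sum|\text{jumps of }p|+\operatorname{dist}(p(T'),\iota(Z_T)).$$

The time coordinate has unit speed, so

$$|T'-(T-t(q))|\le\operatorname{def}_q. \tag{12}$$

A *$\delta$-trajectory* is a $\delta$-arc with $\operatorname{def}_{p_0}\le\delta$. An arc is *discrete* if each piece lies in one cell and has constant $a$. A discrete $\delta$-trajectory is thus an explicit Euler scheme

$$p_{k+1}=p_k+\tau_kw(a_k)+e_k$$

with variable steps, in which no step changes mode and $\sum_k|e_k|\le\delta$.

Let $J^\delta$ and $J^\delta_{\rm disc}$ be the infima of the cost over all $\delta$-trajectories and over the discrete ones. Exact trajectories are $\delta$-trajectories, so $J^\delta\le J^*$.

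### B. Stability of the reaction

For sweeping processes, a small total error has a small effect on the reaction in $L^1$. We use a norm of the kind introduced in [18], [20].

**Lemma 3.** *Let $\Gamma$ be a real matrix with range $H$. There is a norm $\Phi$ on $H$ such that $\operatorname{sign}(e_i)(\Gamma\Gamma^\top\pi)_i\ge2$ whenever $e\in H$, $\pi\in\partial\Phi(e)\subset H$ and $e_i\ne0$.*

The proof is in Appendix B.

**Proposition 1.** *Under Assumptions 1 and 2, there are $C,\delta_0>0$ with the following property. Let $(p,a')$, with $a'=(z',u,\lambda')$, be a $\delta$-trajectory of (5) with $\delta\le\delta_0$ and reaction $\zeta'$. Let $(x,\zeta)$ solve (1) for the same control, extended arbitrarily if $T'<T$. Then, with $T''=\min(T,T')$,*

$$\sup_{s\le T''}|p(s)-\iota(s,x(s))|+\int_0^{T''}|\zeta-\zeta'|\,ds\le C\delta.$$

*Proof.* Put $z(s)=(s,x(s))$ and $\Delta=|p-\iota(z)|$, so that $|z-z'|\le\Delta+\delta$. Let $\lambda$ be a multiplier for $\zeta$ with $|\lambda|\le R'$.

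1) *A local norm.* Fix $\bar z\in Z$. Let $I=I(\bar z)$, $\Gamma(z)=D_xg_I(z)$, $G=\Gamma\Gamma^\top$ and $H=\operatorname{range}\Gamma(\bar z)$. By Assumption 2, every $c\in H^\perp$ satisfies $c\cdot g_I\equiv0$. Hence $y_I\in H$ for all $y\in Y$, and $\operatorname{range}\Gamma(z)=H$ near $\bar z$.

Apply Lemma 3 to $\Gamma(\bar z)$. Subgradients of a norm are bounded, so for $z$ in a neighborhood of $\bar z$,

$$\operatorname{sign}(e_i)(G(z)\pi)_i\ge1\quad\text{if }\pi\in\partial\Phi(e)\text{ and }e_i\ne0. \tag{13}$$

We shrink the neighborhood so that $g_j>0$ on it for $j\notin I$.

Given $e\in H$, let $I_0=\{i\in I:e_i=0\}$. We claim that some $\pi\in\partial\Phi(e)$ satisfies $(G(z)\pi)_{I_0}=0$. Let $e^*=e+G(z)c$ minimize $\Phi$ as $c$ ranges over the vectors supported in $I_0$. Optimality gives $\pi\in\partial\Phi(e^*)$ with $(G(z)\pi)_{I_0}=0$. By (13), $e^*_{I_0}=0$. Therefore $c\cdot G(z)c=c\cdot(e^*-e)=0$, so $G(z)c=0$ and $e^*=e$.

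2) *Decay.* Suppose that $z(s)$ and $z'(s)$ lie in this neighborhood. Both multipliers are then supported in $I$. Put $e=g_I(z)-y_I(p)\in H$ and $\Lambda=(\lambda-\lambda')_I$. Since $\Gamma f$ does not depend on the reaction,

$$\dot e=G(z)\Lambda+O(\Delta+\delta). \tag{14}$$

By (5), $y(p)\ge0$ a.e. If $e_i>0$, then $g_i(z)>0$ and $\lambda_i=0$. If $e_i<0$, then $y_i(p)>0$ and $\lambda'_i=0$. In both cases $e_i\Lambda_i\le0$.

Split $\Lambda=\Lambda^0+\Lambda^1$ into its parts on $I_0$ and on $I\setminus I_0$. For a.e. $s$, convexity gives $\frac d{ds}\Phi(e)=\pi\cdot\dot e$ for every $\pi\in\partial\Phi(e)$. With the subgradient from part 1, we get

$$\tfrac d{ds}\Phi(e)\le-|\Lambda^1|+C(\Delta+\delta). \tag{15}$$

3) *The remaining multipliers.* We have $\dot e_{I_0}=0$ a.e., so (14) gives $|(G\Lambda^0)_{I_0}|\le C(|\Lambda^1|+\Delta+\delta)$. The kernel of the principal submatrix $G_{I_0I_0}(z)$ consists of the vectors of $H^\perp$ supported in $I_0$. It does not depend on $z$, so the positive eigenvalues of this submatrix are bounded below near $\bar z$. Consequently

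$$|\Gamma^\top\Lambda^0|^2=\Lambda^0\cdot G\Lambda^0\le C|(G\Lambda^0)_{I_0}|^2.$$

Since $\zeta'-\zeta=\Gamma(z)^\top\Lambda+O(\Delta+\delta)$, it follows that

$$|\zeta-\zeta'|\le C(|\Lambda^1|+\Delta+\delta). \tag{16}$$

4) *Conclusion.* The dynamics give $\dot\Delta\le C(|\zeta-\zeta'|+\Delta+\delta)$. By (15) and (16), for $C_1$ large the function $\Psi=\Delta+C_1\Phi(e)$ satisfies

$$\dot\Psi+|\zeta-\zeta'|\le C(\Psi+\delta),\qquad\Delta\le\Psi\le C\Delta.$$

Its jumps have total size at most $C\delta$.

Cover $Z$ by finitely many of the above neighborhoods. Choose $\rho>0$ so that every ball of radius $3\rho$ centered in $Z$ lies in one of them. Solutions have uniformly bounded speed, so $[0,T]$ splits into a fixed number of intervals on each of which $z$ moves by less than $\rho$. As long as $\Delta+\delta\le\rho$, Gronwall's lemma on the successive intervals gives the asserted bound. Since each jump is at most $\delta$, this bound prevents $\Delta+\delta$ from reaching $\rho$ when $\delta_0$ is small. □

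## IV. Convergence of the Discrete-Time Problem and Absence of a Relaxation Gap

### A. A verification inequality

The next theorem shows that a balanced measure respects every Lipschitz function satisfying the dynamic programming inequality separately in each cell. It holds for any $E$ and any affine functions $y_i$.

We use the following result [21], [22, Corollary 3.3]. Let $\mathbf m$ be a compactly supported vector measure whose divergence is a finite measure. Then there is a finite nonnegative measure $\eta$ on rectifiable curves $\gamma$ in its support, parametrized by arc length, such that

$$\int\phi\cdot d\mathbf m=\iint\phi(\gamma)\cdot\gamma'\,ds\,d\eta,\qquad|\mathbf m|(E)=\int\operatorname{length}(\gamma)\,d\eta \tag{17}$$

for bounded Borel vector fields $\phi$. Equality of the masses implies that $|\mathbf m|=\int\gamma_\#(ds)\,d\eta$, and that $\gamma'=\frac{d\mathbf m}{d|\mathbf m|}(\gamma)$ a.e. on $\eta$-almost every curve.

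**Theorem 1.** *Let $(\mu,\beta)$ be balanced, with $\mu\in\mathcal M_+(\mathcal K)$. Let $V:E\to\mathbb R$ be Lipschitz. Suppose that there is $\delta>0$ such that, for every $(p,\theta,w,c)\in\mathcal K$,*

$$V(q+sw)-V(q)+sc\ge0\quad\text{if }s\ge0\text{ and }q,\,q+sw\in C_{\sigma(\theta)}\cap B(p,\delta). \tag{18}$$

*Then $\int V\,d\beta+\int c\,d\mu\ge0$.*

*Proof.* We argue by induction on $k=\max_{\mathcal K}|I(p)|$, simultaneously for all spaces $E$ and all families $(y_i)$. The induction hypothesis is used only in part 3, which is vacuous when $k=0$.

Let $\bar w(p)$ and $\bar c(p)$ be the means of $w$ and $c$ under $\nu_p$. Parts 1–3 show that, whenever $\nu_p$ is balanced,

$$V(p+s\bar w(p))-V(p)+s\bar c(p)\ge0\quad\text{for all small }s\ge0. \tag{19}$$

Fix such a $p$ and write $I=I(p)$ and $\nu=\nu_p$. Let $M=\{w:w_I=0\}$ and $N=M^\perp$, and decompose vectors as $w=w^M+w^N$. Balance with $h=y_i$, $i\in I$, gives $\bar w\in M$.

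1) *Reduction to the transversal cone.* Choose $\delta_1\le\delta$ so that the $y_j$, $j\notin I$, do not vanish on $B(p,\delta_1)$. Within this ball, translations along $M$ preserve cells. Let $V_\varepsilon$ be the convolution of $V$, in the directions of $M$ only, with a smooth probability kernel of radius $\varepsilon<\delta_1/2$. For the points of $\mathcal K$ over $p$, inequality (18) holds for $V_\varepsilon$ on $B(p,\delta_1/2)$. The partial gradient $\nabla_MV_\varepsilon$ is Lipschitz on $E$.

Fix $q\in(p+M)\cap B(p,\delta_1/2)$ and define

$$\pi=\nabla_MV_\varepsilon(q),\qquad W(X)=V_\varepsilon(q+X)-V_\varepsilon(q)\quad(X\in N).$$

Let $\rho>0$ satisfy $B(q,2\rho)\subset B(p,\delta_1/2)$. For each point of $\mathcal K$ over $p$, we have

$$W(X+sw^N)-W(X)+sc'\ge0,\qquad c':=c+\pi\cdot w+C_\varepsilon\rho, \tag{20}$$

whenever $X$ and $X+sw^N$ lie in $N\cap B(0,\rho)$ and have the sign pattern $\sigma(\theta)_I$. Here $C_\varepsilon$ is independent of $\rho$.

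To see this for $s|w|\le\rho$, apply (18) to $V_\varepsilon$ at $q+X$. The increment of $V_\varepsilon$ along $sw^M$ is at most $s(\pi\cdot w+C_\varepsilon\rho)$, which gives (20). The general case follows by subdividing the segment.

Split $\nu=\nu^0+\nu^1$ according to whether $\theta^I=0$ or $|\theta^I|=1$, with $\nu^1=0$ if $I=\emptyset$. On the support of $\nu^0$ we have $\sigma(\theta)_I=0$ and $w^N=0$. There $Dh=0$ for all $h\in\mathcal H_I$, and (20) with $X=0$ gives $c'\ge0$. Thus

$$\int c'\,d\nu^0\ge0,\qquad\int Dh\,d\nu^1=0\quad\forall h\in\mathcal H_I. \tag{21}$$

2) *Spreading the measure over many scales.* Equip $N$ with the linear functions $X\mapsto X_i$, $i\in I$, and let $\hat N$ be its blow-up. The map $X\mapsto X_I$ is injective on $N$. Fix a linear left inverse, and let $\xi=\xi(\theta)$ be its value at $\theta^I$.

Suppose that $(p,\theta)\in\hat E$ and $|\theta^I|=1$, and put $\theta'=(\theta^J)_{J\subset I}$. Then $\xi_I=\theta^I$ and $(r\xi,\theta')\in\hat N$ for every $r>0$. Indeed, take $p_j\to p$ with $\theta(p_j)\to\theta$. The points $r(p_j-p)^N/|y_I(p_j)|$ converge to $r\xi$, and their directions converge to $\theta'$.

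Choose $r_1>0$ so that $r_1|\xi|<\rho/2$ for all such $\theta$, and let $0<r_0<r_1$. Define $\mu'$ as the image of $\mathbf 1_{[r_0,r_1]}\frac{dr}r\otimes\nu^1$ under

$$(r,\theta,w,c)\mapsto(r\xi,\theta',w^N,c').$$

We compute the equation satisfied by $\mu'$. For a test function $v$ on $N$, set $h(0)=0$ and

$$h(X)=\int_{r_0}^{r_1}|X_I|\;v\Big(\frac{rX}{|X_I|}\Big)\frac{dr}{r^2}.$$

Using $|X_I|=\sum_{i\in I}X_i\theta_i^I$ and the form (6) of $v$, we find

$$h=\sum_{i\in I}X_i\int_{r_0}^{r_1}\Big[\frac{\theta_i^I\,\varphi_0(r\xi)}r+\varphi_i\big(r\xi,(\theta^J)_{i\in J\subset I}\big)\Big]\frac{dr}r.$$

Hence $h\in\mathcal H_I$.

Let $\omega=\theta^I\cdot w_I$ be the radial speed. Differentiating $h$ at a graph point $X=\xi$ with $|\xi_I|=1$, along a tangent vector $w^N$, gives

$$\begin{aligned}Dh&=\int_{r_0}^{r_1}\big[\omega\,v(r\xi)+r\,Dv(r\xi,\theta';w^N-\omega\xi)\big]\frac{dr}{r^2}\\&=\int_{r_0}^{r_1}Dv(r\xi,\theta';w^N)\frac{dr}r-\omega\Big[\frac{v(r\xi)}r\Big]_{r_0}^{r_1}.\end{aligned}$$

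By continuity, this identity also holds at limits of graph points. We integrate it against $\nu^1$ and use (21):

$$\int Dv\,d\mu'=\int\omega\Big(\frac{v(r_1\xi)}{r_1}-\frac{v(r_0\xi)}{r_0}\Big)d\nu^1=:\int v\,d\beta'. \tag{22}$$

By Lemma 2, the pair $(\mu',\beta')$ is balanced.

3) *Induction.* Since $\theta^I\ne0$, at most $|I|-1\le k-1$ of the functions $X_i$ vanish at $r\xi$. By (20), $W$ satisfies (18) on the support of $\mu'$, with radius $\rho/2$. The induction hypothesis yields

$$\int W\,d\beta'+\log\frac{r_1}{r_0}\int c'\,d\nu^1\ge0.$$

The function $W$ is Lipschitz and $W(0)=0$. By (22), the first term is therefore bounded independently of $r_0$. Letting $r_0\to0$ gives $\int c'\,d\nu^1\ge0$.

Add the inequality in (21) and let $\rho\to0$. We obtain

$$\bar c+\nabla_MV_\varepsilon(q)\cdot\bar w\ge0\qquad\forall q\in(p+M)\cap B(p,\delta_1/2).$$

Since $\bar w\in M$, we may integrate along the segment from $p$ to $p+s\bar w$. Letting $\varepsilon\to0$ proves (19).

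4) *Integration.* Equation (10) for smooth $v$ says that $\mathbf m=\bar w\bar\mu$ has divergence $-\beta$. Take $\eta$ as in (17). For $\eta$-a.e. $\gamma$ and a.e. $s$, inequality (19) holds at $\gamma(s)$, and $\gamma'=\bar w/|\bar w|$ there. As $V$ is Lipschitz, it follows that $(V\circ\gamma)'\ge-(\bar c/|\bar w|)(\gamma)$ a.e.

The identity

$$\int V\,d\beta=\int\big(V(\gamma_{\rm end})-V(\gamma_{\rm start})\big)\,d\eta$$

holds for smooth functions, and hence for $V$ by uniform approximation. Therefore

$$\int V\,d\beta\ge-\int\frac{\bar c}{|\bar w|}\,d|\mathbf m|=-\int_{\{\bar w\ne0\}}\bar c\,d\bar\mu.$$

On $\{\bar w=0\}$, inequality (19) gives $\bar c\ge0$ a.e. This completes the induction. □

### B. Convergence of the optimal values

**Theorem 2.** *For every system of Section II-A and every $\delta>0$,*

$$J^\delta\le J^\delta_{\rm disc}\le J_o^*\le J^*.$$

*Moreover,*

$$\lim_{\delta\to0}J^\delta=\lim_{\delta\to0}J^\delta_{\rm disc}=J_o^*,$$

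*where the value $+\infty$ is allowed.*

*Proof.* (Proof of $J^\delta_{\rm disc}\le J_o^*$): Let $\ell=\sup_A|\mathcal L|$ and $\kappa>\ell$. Define

$$V(q)=\inf\{\text{cost}+\kappa\operatorname{def}_q\},$$

where the infimum is over discrete $\delta$-arcs. By (12), the cost of any arc is at least $-\ell(|T-t(q)|+\operatorname{def}_q)$. Arcs of length zero are available, so $V$ is finite and $V\le0$ on $\iota(Z_T)$. As an infimum of $\kappa$-Lipschitz functions, $V$ is $\kappa$-Lipschitz.

Let $(a,\theta)\in\mathfrak A$, and suppose that $q$ and $q+sw(a)$ belong to the convex set $C_{\sigma(\theta)}\cap B(\iota(z),\delta)$. The segment between them satisfies (11) and can be placed in front of any arc. Hence $V(q)\le s\mathcal L(a)+V(q+sw(a))$, which is (18).

Now take a feasible pair $(\mu,\mu_T)$. Push $\mu$ forward by $(a,\theta)\mapsto(\iota(z),\theta,w(a),\mathcal L(a))$ and put $\beta=\iota_\#\mu_T-\delta_{p_0}$. The resulting pair is balanced by Lemma 2, and this is the only property of it that we use. Theorem 1 gives $V(p_0)\le\int\mathcal L\,d\mu$. Thus some discrete $\delta$-arc satisfies

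$$\text{cost}+\kappa\operatorname{def}_{p_0}\le\int\mathcal L\,d\mu+1/\kappa.$$

The lower bound on its cost shows that $(\kappa-\ell)\operatorname{def}_{p_0}$ stays bounded as $\kappa\to\infty$. For large $\kappa$, the arc is therefore a $\delta$-trajectory. Consequently $J^\delta_{\rm disc}\le\int\mathcal L\,d\mu$.

(Proof of $J_o^*\le\lim J^\delta$): The limit exists by monotonicity. Suppose that it is not $+\infty$. Take $\delta_k\to0$ and $\delta_k$-trajectories $(p_k,a_k)$ on $[0,T_k]$ whose costs converge to it. Let $\mu_k$ be the image of Lebesgue measure under $s\mapsto(a_k,p_k,\theta(p_k))$. These measures have a common compact support, and $T_k\to T$.

Every $v\in\mathcal T$ is locally Lipschitz, and $\dot p_k$ is a.e. tangent to the cell of $p_k$. Hence $\frac d{ds}v(p_k)=Dv$ a.e., and

$$\Big|\int Dv\,d\mu_k-v(p_k(T_k))+v(p_0)\Big|\le C_v\delta_k.$$

Along a subsequence, $p_k(T_k)\to\iota(z_T)$ with $z_T\in Z_T$, and $\mu_k$ converges weak-$\star$. By (11), the limit is carried by $\{p=\iota(z),\ (a,\theta)\in\mathfrak A\}$. Since $Dv$ and $\mathcal L$ are continuous, this limit and $\delta_{z_T}$ are feasible for (9), with cost $\lim J^\delta$.

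The remaining assertions follow from $J^\delta\le J^\delta_{\rm disc}$ and $J^\delta\le J^*$. □

**Theorem 3.** *Under Assumptions 1 and 2, problem (2) and the linear program (9) have the same value for every continuous cost $\mathcal L(t,x,u,\zeta)$. If $\mathcal L$ is locally Lipschitz, then also $0\le J^*-J^\delta_{\rm disc}\le C\delta$ for small $\delta$.*

*Proof.* Apply the control of a $\delta$-trajectory to (1). By Proposition 1, (12) and the uniform continuity of $\mathcal L$ on bounded sets, the two costs differ by a quantity that tends to zero with $\delta$, uniformly over $\delta$-trajectories. This quantity is $O(\delta)$ in the Lipschitz case. Hence $J^*\le\lim J^\delta$, and Theorem 2 gives both statements. □

### C. Joint Young measures of control and reaction

The balance conditions describe every limit of solutions, and not only the optimal ones. Their role is similar to that of Jensen's inequalities for gradient Young measures [23].

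**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $x(\cdot)$ be a Lipschitz curve with graph in $Z$ and $x(0)=x_0$. Let $(\nu_t)$ be a measurable family of probability measures on $U\times\mathbb R^n$. The following are equivalent.*

*(a) There are solutions $(x_k,u_k,\zeta_k)$ of (1) such that $x_k\to x$ uniformly and $(u_k,\zeta_k)$ generates $(\nu_t)$.*

*(b) There is a measurable family $(\hat\nu_t)$ such that, for a.e. $t$, $\hat\nu_t$ is a balanced probability measure on the fiber of $\mathfrak A$ over $(t,x(t))$, the law of $(u,\zeta)$ under $\hat\nu_t$ is $\nu_t$, and*

$$\dot x(t)=\int\big(f(t,x(t),u,\zeta)-\zeta\big)\,d\nu_t.$$

*Proof.* (a)⇒(b): The lifted occupation measures of the solutions are feasible for (9). A subsequence converges to a feasible measure whose $z$-marginal is $dt\otimes\delta_{x(t)}$. Its conditional measures are balanced by Lemma 2, and they project to $\nu_t$. The equation for $\dot x$ follows by passing to the limit in the integral form of (1).

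(b)⇒(a): Let $\mu=dt\otimes\hat\nu_t$. The mean of $w$ at time $t$ is $\frac d{dt}\iota(t,x(t))$. So $\mu$ and $\beta=\delta_{\iota(T,x(T))}-\delta_{p_0}$ form a balanced pair. The first part of the proof of Theorem 2 gives $\int\mathcal L\,d\mu\ge J^\delta_{\rm disc}$ for every $\delta$. By Theorems 2 and 3,

$$\int\mathcal L\,d\mu\ge J^*\quad\text{for every continuous }\mathcal L(t,x,u,\zeta). \tag{23}$$

Let $\mathfrak O$ be the weak-$\star$ closure of the occupation measures of solutions, in the variables $(t,\mathsf x,u,\zeta)$. This set is compact. Let $\mu^\flat$ be the image of $\mu$ in the same variables. By (23) and the Hahn–Banach theorem, $\mu^\flat$ lies in the closed convex hull of $\mathfrak O$. It is therefore the barycenter of a probability measure on $\mathfrak O$. Since $\int|\mathsf x-x(t)|\,d\mu^\flat=0$, that probability measure is carried by the closed set

$$\mathfrak O_x=\Big\{\mu'\in\mathfrak O:\int|\mathsf x-x(t)|\,d\mu'=0\Big\}.$$

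Solutions are uniformly Lipschitz, so $\mathfrak O_x$ consists of the limits along sequences with $x_k\to x$ uniformly. It remains to show that $\mathfrak O_x$ is convex, for then $\mu^\flat\in\mathfrak O_x$.

Take $\mu^1,\mu^2\in\mathfrak O_x$ and a finite union of intervals $\mathcal D\subset[0,T]$. Follow the $k$th solution generating $\mu^1$ on $\mathcal D$, and the $k$th solution generating $\mu^2$ elsewhere. The number of jumps is fixed and their sizes tend to zero. We thus obtain $\delta_k$-trajectories with $\delta_k\to0$, and Proposition 1 gives

$$\mathbf 1_{\mathcal D}\,\mu^1+(1-\mathbf 1_{\mathcal D})\,\mu^2\in\mathfrak O_x.$$

Given $\alpha\in[0,1]$, let $\mathbf 1_{\mathcal D}$ converge weak-$\star$ in $L^\infty$ to $\alpha$. Both measures have Lebesgue time marginal, so $\alpha\mu^1+(1-\alpha)\mu^2\in\mathfrak O_x$. □

## V. Computational Aspects

**Assumption 3.** The maps $g$, $F$ and $\mathcal L$ are polynomial, and the compact sets $A_\sigma$ and $Z_T$ are basic semialgebraic.

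For (5), this holds when $f$, $g$ and $\mathcal L$ are polynomial and $U$ is basic semialgebraic. By Lemma 1, the sets

$$\mathfrak A_\sigma=\mathfrak A\cap\{\sigma(\theta)=\sigma\},\qquad\hat Z_T=\{(z,\theta):z\in Z_T,\ (\iota(z),\theta)\in\hat E\}$$

are then compact and basic semialgebraic. We add a redundant ball constraint to each description and write $\mathcal Q_d(\cdot)$ for the associated quadratic module truncated at degree $2d$.

If the coefficients $\varphi_i$ are polynomials, then (6) and (7), evaluated at $p=\iota(z)$ and $w=w(a)$, are polynomials in $(a,\theta)$. We obtain the semidefinite programs

$$\begin{aligned}J_d=\sup\ &v(p_0)\\ \text{s.t. }&\mathcal L+Dv\in\mathcal Q_d(\mathfrak A_\sigma)\quad\text{for every nonempty }\mathfrak A_\sigma,\\ &-v\in\mathcal Q_d(\hat Z_T),\qquad\deg\varphi_i\le2d.\end{aligned} \tag{24}$$

**Theorem 5.** *Under Assumption 3, the sequence $J_d$ is nondecreasing and converges to $J_o^*$. For problem (2) under Assumptions 1–3, it converges to $J^*$.*

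*Proof.* Monotonicity is clear. Integrating the constraints of (24) against a feasible pair of (9) gives $J_d\le J_o^*$. If $\mathfrak A$ is empty, the multiples of $T-t$ show that $J_d=+\infty$ for large $d$. So assume that $\mathfrak A$ is nonempty.

Polynomials are dense in $\mathcal C^1$ on compact sets, so polynomial coefficients suffice in (9). The pairs $(\mu,\mu_T)$ with masses $T$ and $1$ form a compact convex set. The minimax theorem [24], applied to the Lagrangian of (9), gives

$$J_o^*=\sup_v\,\big[v(p_0)+T\alpha_v-\beta_v\big],\qquad\alpha_v=\min_{\mathfrak A}(\mathcal L+Dv),\quad\beta_v=\max_{Z_T}v\circ\iota.$$

For $\varepsilon>0$ put $\tilde v=v-\beta_v-\varepsilon+(\alpha_v-\varepsilon)(T-t)$. Then $\mathcal L+D\tilde v\ge\varepsilon$ on $\mathfrak A$ and $-\tilde v\ge\varepsilon$ on $\hat Z_T$.

By Putinar's theorem [25], a polynomial that is positive on a set described with a ball constraint belongs to its quadratic module. Thus $\tilde v$ is feasible for (24) when $d$ is large. Its value is $v(p_0)+T\alpha_v-\beta_v-(1+T)\varepsilon$, which proves convergence. The last statement follows from Theorem 3. □

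## VI. Examples

### A. Smooth test functions and time-stepping are not exact

Take $S=\mathbb R^2_+$, $g(x)=x$, $f=u$, $x_0=0$ and $T=1$. Let $U$ consist of

$$u^0=(1,1),\qquad u^1=(-2,-1),\qquad u^2=(-1,-2),$$

and let $\mathcal L=|\zeta|^2+\frac75(u_1+u_2+3)$. Assumptions 1–3 hold. Up to exchanging the coordinates, a solution is at a.e. time in one of the following situations. The last column uses the function $V(x)=-\frac17\big(10(x_1+x_2)+|x_1-x_2|\big)$.

| Control | Position | $\dot x$ | $\mathcal L$ | $\mathcal L+\frac d{dt}V$ |
|---|---|---|---|---|
| $u^0$ | interior | $(1,1)$ | $7$ | $29/7$ |
| $u^1$ | interior | $(-2,-1)$ | $0$ | $\ge29/7$ |
| $u^1$ | $x_2=0<x_1$ | $(-2,0)$ | $1$ | $29/7$ |
| $u^1$ | $x_1=0<x_2$ | $(0,-1)$ | $4$ | $39/7$ |
| $u^1$ | corner | $(0,0)$ | $5$ | $5$ |

Since $V\le0=V(0)$ on $S$, every control costs at least $29/7$. Applying $u^0,u^2,u^1$ for times $4s,2s,s$ produces a loop through $(4s,4s)$ and $(2s,0)$, with duration $7s$ and cost $29s$. Hence

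$$J_o^*=J^*=29/7.$$

Now consider the measure that stays at $x=0$ and gives the weights $\frac12,\frac14,\frac14$ to

$$(u,\zeta)=(u^0,0),\qquad(u^1,(0,-1)),\qquad(u^2,(-1,0)).$$

Its mean velocity is zero, so it satisfies the Liouville equation for all $\mathcal C^1$ test functions. Its cost is $4$. At every time, each of the three points is a limit of points used by the small loops above or by their mirror images. Therefore *every* LP defined by the smooth Liouville equation and a closed support constraint that admits all solutions has value at most $4<29/7$. The same measure is feasible for the LP of [2].

In (9), the single function $h=|x|$ excludes this measure. Indeed, $Dh\le\sqrt2$ in the first situation and $Dh=-2$ in the other two, so the mean of $Dh$ is negative.

Finally, consider time-stepping, with $x_{k+1}=P_S(x_k+\tau u_k)$ and $\zeta_k=u_k-(x_{k+1}-x_k)/\tau$. Alternating $u^0$ and $u^1$ returns to the origin every two steps, with stage costs $7\tau$ and $\tau$. The discrete optimal values are thus at most $4+O(\tau)$, and they do not converge to $J^*$.

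### B. A corner condition is needed

Take $g=(x_1,\,x_2,\,x_1+x_2-x_3^2)$. These functions are concave and satisfy Slater's condition, but Assumption 2 fails at the origin. Let $f=u$, $T=1$, $\mathcal L=|\zeta|^2$, $R=R'=3$ and

$$U=\{(-2,-1,0),\ (-1,-2,0)\}.$$

Both controls are normal to $S$ at the origin. From $x_0=0$, the unique solution is therefore $x\equiv0$, and $J^*=5$.

Start instead at $(\varepsilon^2/2,\varepsilon^2/2,\varepsilon)$ with $\varepsilon>0$ small. While $x_1,x_2>0$, the solution slides on the curved face, with

$$\lambda_3=\frac3{2+4x_3^2},\qquad|\zeta|^2=\frac9{2+4x_3^2}\le\frac92,\qquad\dot x_3=-2\lambda_3x_3,\qquad\frac d{dt}(x_1-x_2)=\mp1.$$

It follows that $x_1+x_2=x_3^2\ge e^{-6}\varepsilon^2$. Fast switching keeps $|x_1-x_2|$ below this bound, so that $x_1,x_2>0$ throughout and the cost is at most $9/2$.

These solutions are $O(\varepsilon)$-trajectories from the origin, so Theorem 2 gives $J_o^*\le9/2<J^*$. The obstruction is not specific to (9). The value function is not lower semicontinuous at $x_0$, so no continuous lower bound on it can exceed $9/2$ there.

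## VII. Conclusion

For sweeping processes with regular corners, bounded solutions and a free endpoint, the joint limits of control and reaction are described by linear equations on a compact blow-up. This gives an exact LP for all continuous costs, and convergent semidefinite lower bounds for polynomial data. For general systems with modes, including those with terminal constraints, the same LP computes the optimal value under errors of vanishing total size, which may lie below the unperturbed value.

We have not established a convergence rate for the hierarchy or tested it numerically. The number of additional variables is exponential in the number of constraints, and smaller exact formulations would be of practical interest.

## Appendix A: Proof of Lemma 1

*Proof.* The condition $|\vartheta|\in\{0,1\}$ reads $|\vartheta|^4=|\vartheta|^2$. For such a vector $\vartheta$, the inclusion $\alpha\in\mathbb R_+\vartheta$ is equivalent to $\alpha=(\alpha\cdot\vartheta)\vartheta$ and $\alpha\cdot\vartheta\ge0$. The listed conditions are thus polynomial equations and non-strict inequalities. They hold on the graph of $\theta(\cdot)$, and hence on $\hat E$.

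Conversely, suppose that they hold, and let $I_1=I(p)$. If $I_j\ne\emptyset$ and $\theta^{I_j}\ne0$, choose a vector $e^j$ with $(e^j)_{I_j}=\theta^{I_j}$. This is possible because the affine space $y_{I_j}(E)$ contains $0$ and so equals its span. Let $I_{j+1}\subsetneq I_j$ be the set of zero entries of $\theta^{I_j}$. The process stops at some $k$ with $I_k=\emptyset$ or $\theta^{I_k}=0$.

Put $p_\varepsilon=p+\sum_{j<k}\varepsilon^je^j$. For each nonempty $J$ there are three cases.

- If $J\not\subset I_1$, then $y_J(p)\ne0$ and $\theta^J(p_\varepsilon)\to\theta^J(p)=\theta^J$.
- If $J\subset I_j$ and $J\not\subset I_{j+1}$, then $y_J(p_\varepsilon)=\varepsilon^j(\theta^{I_j})_J+O(\varepsilon^{j+1})$. The leading vector is a positive multiple of the unit vector $\theta^J$, so $\theta^J(p_\varepsilon)\to\theta^J$.
- If $J\subset I_k$, then $y_J(p_\varepsilon)=0$ and $|\theta^J|\le|\theta^{I_k}|=0$.

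Hence $(p_\varepsilon,\theta(p_\varepsilon))\to(p,\theta)$ as $\varepsilon\downarrow0$. □

## Appendix B: Proof of Lemma 3

*Proof.* We may assume that $\Gamma\ne0$. Let $n_i$ be the rows of $\Gamma$ and $X$ their span, so that $\Gamma:X\to H$ is an isomorphism. Let $\mathcal W$ be the finite family of subspaces $X\cap\bigcap_{i\in J}n_i^\perp$, including $X$ itself. Write $\Pi_W$ for the orthogonal projection onto $W$, and let $\kappa$ be the smallest nonzero value of $|\Pi_Wn_i|$.

Choose $\varepsilon\in(0,1/2]$ with $\sqrt{2\varepsilon}\max_i|n_i|\le\kappa/2$. Put $r_k=\sum_{j=1}^k\varepsilon^j$ and

$$\Omega=\{q\in X:\ |\Pi_Wq|^2\le r_{\dim W}\ \ \forall W\in\mathcal W\}.$$

This is a compact, convex, symmetric neighborhood of $0$ in $X$.

Suppose that the constraint of a subspace $W$ of dimension $k\ge1$ is active at $q\in\Omega$, and that $n_i\cdot\Pi_Wq>0$. Then $W'=W\cap n_i^\perp\in\mathcal W$ has dimension $k-1$, and

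$$(n_i\cdot\Pi_Wq)^2=|\Pi_Wn_i|^2\big(|\Pi_Wq|^2-|\Pi_{W'}q|^2\big)\ge\kappa^2\varepsilon^k.$$

On the other hand, $|q-\Pi_Wq|^2\le r_{\dim X}-r_k\le2\varepsilon^{k+1}$. By the choice of $\varepsilon$,

$$n_i\cdot q\ge\tfrac12\kappa\varepsilon^{k/2}\ge c_0:=\tfrac12\kappa\varepsilon^{\dim X/2}. \tag{25}$$

For $\xi\in X$, define $\Phi(\Gamma\xi)=\frac2{c_0}\max_{q\in\Omega}\xi\cdot q$. Let $e=\Gamma\xi$ and $\pi\in\partial\Phi(e)$. Then $q=\frac{c_0}2\Gamma^\top\pi$ attains this maximum. The origin satisfies the constraints with $W\ne\{0\}$ strictly, so the Kuhn–Tucker conditions apply. They express $\xi$ as a nonnegative combination of the vectors $\Pi_Wq$, with $W\ne\{0\}$ active.

If $e_i=n_i\cdot\xi>0$, then $n_i\cdot\Pi_Wq>0$ for some active $W$. Inequality (25) gives $(\Gamma\Gamma^\top\pi)_i=\frac2{c_0}\,n_i\cdot q\ge2$. The case $e_i<0$ is symmetric. □
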